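# Small steps once more: The critical learning rate of stochastic gradient bandits with dependent rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** When rewards are independent over time, the stochastic gradient bandit algorithm finds the best action almost surely at every constant learning rate. We show that this guarantee is false for 1-dependent rewards, and for $k$-wise independent rewards for every $k$. We then determine how much of it survives when rewards in $[-1,1]$ are driven by a finite Markov chain. If the mean rewards are separated by $\Delta$, the critical learning rate for almost sure convergence is $(3+2\sqrt2)\Delta+O(\Delta^2)$. Every smaller rate succeeds, whatever the number of actions and however slowly the chain mixes.

## 1 Introduction

Policy gradient methods are usually run with constant learning rates, often on data that are correlated in time. Their simplest instance is the stochastic gradient bandit algorithm [1]. Mei et al. [2] proved that it converges to the optimal action almost surely for *any* constant learning rate. Their theorem assumes independent rewards. This assumption looks removable: near a deterministic policy the updates become rare or tiny, so short-range dependence should average out.

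We show that it cannot be removed, and we identify what replaces the theorem.

> *With Markov-dependent rewards in $[-1,1]$ whose means are $\Delta$ apart, almost sure convergence is guaranteed up to the learning rate $(3+2\sqrt2)\Delta+O(\Delta^2)$, and no further.*

Global convergence with a small constant learning rate was first proved in [3]. The result of [2] has since been extended to tied means and finite-horizon MDPs [4], to linear features [5], and to rewards with a predictable shift common to all actions [6]. These extensions do not cover an action that is best only on average over time. On the negative side, large learning rates can make the expected regret polynomial [7], or linear over long horizons in a diffusion model [8]. Those are lower bounds on speed, and the algorithm still converges in their examples.

Dependent rewards have been studied for other algorithms. Tarrès and Vandekerkhove [9] analyze the two-armed Narendra algorithm with ergodic rewards and decaying steps. In linear stochastic approximation, Markov noise with a constant step is known to cause a bias proportional to the step [10]. We are not aware of an earlier convergence threshold for the gradient bandit algorithm under such dependence.

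There are three difficulties. **(1)** One lucky run of actions can carry the policy to the optimum, so a permanent trap has to withstand every such run. **(2)** The gradient estimate is biased given the past, so the optimal logit is no longer a submartingale. **(3)** The usual correction for Markov noise needs steps that are small relative to the mixing time, and our threshold does not involve the mixing time.

Our results are as follows.

- **(i)** For 1-dependent or $k$-wise independent rewards, a fixed two-action instance defeats all large learning rates $\eta$. The probability of the best action can stay $O(1/\eta)$ forever (Theorem 1).
- **(ii)** Failure already occurs at $\eta=(3+2\sqrt2)\Delta+O(\Delta^2)$ (Theorem 2).
- **(iii)** This constant is sharp. Convergence for any number of actions follows from a deterministic condition on pairs of actions (Theorem 3). The condition holds below the threshold, and it holds for every $\eta$ if the rewards have one sign.

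## 2 Setting and Background

A *Markov bandit* has actions $[K]=\{1,\dots,K\}$ and an unobserved irreducible Markov chain $(s_t)$ on a finite set $\mathcal S$. The chain has transition matrix $Q$ and stationary law $\nu$, and it evolves independently of the learner. In state $s$, action $a$ returns a fresh sample from a distribution $P_{s,a}$ on $[-1,1]$ with mean $r_s(a)$. The mean reward vector is $r=\sum_s\nu(s)r_s$.

The setting of [2] is the case $|\mathcal S|=1$. For rewards in $[-R_{\max},R_{\max}]$, replace $\eta$ by $\eta R_{\max}$ and $\Delta$ by $\Delta/R_{\max}$ throughout.

**The gradient bandit algorithm.** Given $\theta_1\in\mathbb R^K$ and $\eta>0$, the algorithm samples $a_t\sim\pi_t:=\mathrm{softmax}(\theta_t)$, observes $R_t\sim P_{s_t,a_t}$, and sets

$$\theta_{t+1}=\theta_t+\eta R_t\,(e_{a_t}-\pi_t).\tag{1}$$

Here $e_a$ is the $a$-th unit vector. The sum of the logits is conserved, and one step changes each probability by a factor of at most $e^{2\eta}$. We write $\mathbb E_t$ for expectation given $s_t$ and everything before round $t$.

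For $K=2$, put $x_t=\theta_t(1)-\theta_t(2)$ and $p(x)=1/(1+e^{-x})$. With reward $R$, the update is

$$x\mapsto x+2\eta(1-p(x))R\quad\text{(action 1)},\qquad x\mapsto x-2\eta\,p(x)R\quad\text{(action 2)}.\tag{2}$$

**Known results for independent rewards.** If $|\mathcal S|=1$ and the means are distinct, then for every $\eta>0$ the policy converges to the best action almost surely. Its average sub-optimality is eventually $O(\log T/T)$ [2, Theorems 2 and 3]. Our proofs do not use these theorems, and they recover both.

## 3 The Critical Learning Rate of the Gradient Bandit Algorithm

We keep the no-ties assumption of [2].

**Assumption 1 (Distinct means).** $r(1)>r(2)>\dots>r(K)$.

Write $\Delta=\min_a\big(r(a)-r(a+1)\big)$ and $\kappa=3-2\sqrt2=1/(3+2\sqrt2)$. The constant $\kappa$ enters both the lower and the upper bound through

$$\varphi(p):=\frac{p(1-2p)}{1-p}=3-2(1-p)-\frac1{1-p}\le\kappa,\tag{3}$$

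where equality holds at $p=1-1/\sqrt2$.

### 3.1 Failure Mode of Large Learning Rates

In our examples, the state determines the vector of rewards of the two actions. A sequence is *1-dependent* if, for each $t$, its terms before $t$ are jointly independent of its terms after $t$.

**Theorem 1.** Let $K=2$ and $\theta_1=0$.

(a) There is a Markov bandit with $\Delta=1/16$ and stationary, 1-dependent reward vectors such that for every $\eta\ge9$, with probability at least $1/2$,
$$\pi_t(1)/\pi_t(2)\le e^2/\eta\quad\text{for all large }t.$$

(b) For each $k\ge1$, there are a constant $C_k$ and a Markov bandit with $\Delta=1/8$ and identically distributed, $k$-wise independent reward vectors such that for every $\eta\ge C_k$, with probability at least $1/2$,
$$\pi_t(1)/\pi_t(2)\le C_k/\eta\quad\text{for all }t\ge2.$$

If instead $\pi_1(1)/\pi_1(2)\le1/\eta$, both conclusions hold with probability one.

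**Proof sketch.** Suppose the odds of action 1 are at most one. A round in which action 1 pays $-1/4$ and action 2 pays $1/2$ resets the odds to at most $1/\eta$, whichever action is sampled. A bounded number of rounds favoring action 1 raises them only to $O(1/\eta)$. Weak dependence is enough to bound the number of such rounds between resets. Complete proofs of all results are in the appendices.

**Discussion.** Both actions are still sampled infinitely often, since the proof of [2, Lemma 2] needs only bounded rewards. Infinite exploration therefore does not prevent this failure.

### 3.2 Failure Persists at Learning Rates of Order $\Delta$

Let $(\xi_t)_{t\ge0}$ be a sequence of bits that flips independently with probability $\rho$ in each round, and let $s_t=(\xi_{t-1},\xi_t)$. For $\rho=1/2$ the states are 1-dependent. For $\rho=1$ two states alternate.

**Theorem 2.** Let $\eta,\rho\in(0,1]$ and $0<\Delta<\rho(\kappa\eta-\eta^2/10)$. There is a two-action bandit with gap $\Delta$, driven by this chain, with the following properties.

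(a) If $\pi_1(1)\le1-1/\sqrt2$, then $\pi_t(1)<1/2$ for all $t$, with probability one.

(b) From every initialization, with positive probability, $\pi_t(1)<1/2$ for all large $t$.

**Proof sketch.** We fix two levels $y_0<y_1<0$ and choose the rewards so that both maps in (2) send $y_{\xi_{t-1}}$ to at most $y_{\xi_t}$. The maps are increasing, so no trajectory crosses this moving barrier from below. The softmax is less responsive at $y_0$ than at $y_1$. Moving up therefore takes a larger reward difference than moving down, which leaves action 1 better on average.

Extra actions do not remove the obstruction.

**Proposition 1.** Fix $K\ge3$ and $c>6$. For all small enough $\Delta$, there are a $K$-action Markov bandit with minimum gap $\Delta$ and an initialization such that, for $\eta=c\Delta$, with probability at least $1/2$, we have $\pi_t(1)<1/2$ for all $t$.

### 3.3 Warm up: Ruling Out Barriers when $K=2$

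In terms of the policy, (1) reads
$$\pi_{t+1}(a)\propto\pi_t(a)\exp\{\eta R_t(\mathbb I\{a_t=a\}-\pi_t(a))\}.$$
This formula extends continuously to the closed simplex. On a face, it describes the algorithm restricted to the actions of that face.

Call a path of points $z=(\pi,s)$ *admissible* if each step uses an action of positive probability, a reward in the support of the relevant $P_{s,a}$, and a transition allowed by $Q$. Let $\mathrm{Acc}(z)$ be the closure of the set of endpoints of finite admissible paths from $z$. The vertex $e_a$ is *accessible* from $z$ if $(e_a,s)\in\mathrm{Acc}(z)$ for some $s$.

A pair of actions $b<w$ is *passable* if $e_b$ is accessible from every point whose policy has support $\{b,w\}$. A state $s$ *reverses* this pair if $\operatorname{supp}P_{s,b}\subset[-1,0)$ and $\operatorname{supp}P_{s,w}\subset(0,1]$.

**Lemma 1.** A pair $b<w$ is passable if either of the following holds:

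(a) $r(b)-r(w)>\kappa\eta+\eta^2/2$;

(b) no state reverses the pair.

**Proof sketch.** Follow the admissible path that always takes the largest step toward $b$. For (a), use the potential $\Psi(x)=2x+2\sinh x$, whose derivative cancels the softmax factor $p(1-p)$. To first order, $\Psi$ gains at least $2\eta$ times the current reward difference, regardless of $x$. The order in which rewards arrive is therefore irrelevant, which is why no mixing time appears. The second-order loss is bounded by (3). For (b), the path never has to move backward.

The functions $e^{\pm x}$ that make up $\Psi$ also appear in the two-action regret analyses of [7, 8].

### 3.4 Global Asymptotic Convergence for all $K\ge2$

**Theorem 3.** If every pair of actions is passable, then $\pi_t(1)\to1$ almost surely, for every $\theta_1$ and $s_1$.

For $K=2$ the condition is also necessary, since a trajectory started at $z$ stays in the closed set $\mathrm{Acc}(z)$.

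**Proof sketch.** Away from the vertices, we do not average the rewards at all. We show only that the best vertex of each face is accessible from its relative interior (Lemma 4). By compactness, the policy then comes arbitrarily close to $e_w$, where $w$ is the best action whose probability does not tend to zero. Near $e_w$ the policy moves slowly, so averaging is valid for every $\eta$ (Lemmas 2 and 3). If $w\ne1$, better actions regain a constant probability infinitely often, which is a contradiction. If $w=1$, each close approach has a constant chance of being permanent.

Let $\eta_c(\Delta)$ be the supremum of the $\eta_0$ such that every $\eta<\eta_0$ gives $\pi_t(1)\to1$ almost surely, from every initialization, on every Markov bandit with minimum gap at least $\Delta$.

**Corollary 1.** The algorithm converges almost surely to the best action whenever $\kappa\eta+\eta^2/2<\Delta$. Moreover,
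$$\eta_c(\Delta)=(3+2\sqrt2)\,\Delta+O(\Delta^2)\qquad(\Delta\to0).$$
If no state reverses any pair, the algorithm converges almost surely for every $\eta>0$.

*Proof.* The convergence statements follow from Lemma 1 and Theorem 3, and they give the lower bound on $\eta_c$. Theorem 2 with $\rho=1$ gives the upper bound. ∎

**Discussion.** When $|\mathcal S|=1$, no pair can be reversed, so Corollary 1 contains [2, Theorem 2]. Reversal is also impossible if all rewards are nonnegative, or if all are nonpositive. Adding a large constant to the rewards thus restores convergence at every learning rate. Under dependence, a constant baseline can decide whether the algorithm converges at all. See [11] for other effects of baselines on convergence.

### 3.5 Asymptotic Rate of Convergence

The rate of [2, Theorem 3] carries over.

**Theorem 4.** Under the assumption of Theorem 3, almost surely,
$$\frac1T\sum_{t=1}^T\big(r(1)-\pi_t^\top r\big)=O\!\left(\frac{\log T}{T}\right).$$

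## 4 Numerical Illustration

The table evaluates the bounds of Theorem 2 (with $\rho=1$) and Corollary 1. No simulation is involved.

| $\eta$ | Some bandit fails if | Every bandit converges if |
|---|---|---|
| $0.01$ | $\Delta<0.00170$ | $\Delta>0.00177$ |
| $0.1$ | $\Delta<0.0161$ | $\Delta>0.0222$ |
| $1$ | $\Delta<0.071$ | $\Delta>0.672$ |

The experiments of [2] include $\eta=10$, $100$ and $1000$. On the failure event of Theorem 1(a), these rates keep the odds of the best action below $0.74$, $0.074$ and $0.0074$, respectively, from some round on.

## 5 Conclusions and Future Directions

Convergence at arbitrary learning rates does not survive 1-dependence or $k$-wise independence. For Markov bandits it is replaced by a threshold proportional to the gap, with sharp constant $3+2\sqrt2$.

Two finer constants remain open. For each fixed $K\ge3$, our results place the constant between $3+2\sqrt2\approx5.83$ and $6$. For 1-dependent Markov bandits, they place it between $3+2\sqrt2$ and twice that value.

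**Limitations:** The positive results are asymptotic. They assume a finite chain that the learner does not influence, and they use the minimum gap over all pairs of actions. The constant $C_k$ in Theorem 1 grows very quickly with $k$.

## A Failure of Convergence

### Proof of Theorem 1

Define the reward vectors $U=(-\tfrac14,\tfrac12)$ and $V=(0,-1)$. Write $o_t=e^{x_t}=\pi_t(1)/\pi_t(2)$ and $p=p(x_t)$, and assume $\eta\ge9$.

Suppose round $t$ has vector $U$ and $o_t\le1$. By (2), action 1 gives
$$o_{t+1}=o_te^{-\eta(1-p)/2}\le e^{-\eta/4}\le1/\eta,$$
and action 2 gives
$$o_{t+1}=o_te^{-\eta p}\le2pe^{-\eta p}\le2/(e\eta)\le1/\eta.$$
In a round with vector $V$, either action gives $o_{t+1}\le o_te^{2\eta p}\le o_te^{2\eta o_t}$. A round with vector $(0,0)$ changes nothing.

Let $D_0=1$ and $D_{j+1}=D_je^{2D_j}$. Suppose that every stretch of rounds without $U$ contains at most $m$ copies of $V$, and that $\eta\ge\max(9,D_m)$. Once the odds are at most $1/\eta$, induction shows that they remain at most $D_j/\eta\le D_m/\eta\le1$. Here $j$ counts the copies of $V$ since that time or since the last $U$, whichever is later.

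**(a)** Let $\xi_0,\xi_1,\dots$ be independent fair bits. In round $t$, use $U$ if $(\xi_{t-1},\xi_t)=(0,1)$, use $V$ if it equals $(1,0)$, and use $(0,0)$ otherwise. Then $r=(-\frac1{16},-\frac18)$. The vectors $U$ and $V$ alternate, so $m=1$ and $D_1=e^2<9$. If $\xi_0=0$, the first nonzero vector is $U$, and it brings the odds from $1$ to at most $1/\eta$.

**(b)** Form $\xi_1,\xi_2,\dots$ by concatenating independent blocks, each uniform over the strings of $k+1$ bits with an odd number of ones. Any $k$ of these bits are independent and fair. The current block together with the position in it is a finite irreducible Markov chain.

Use $U$ when $\xi_t=1$ and $V$ when $\xi_t=0$, so that $r=(-\frac18,-\frac14)$. Each block contains a one, so we may take $m=2k$ and $C_k=D_{2k}>9$. If $\xi_1=1$, then $o_2\le1/\eta$.

If $o_1\le1/\eta$, the induction starts at $t=1$ on every sample path in both cases. ∎

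### Proof of Theorem 2

We give the construction for any $p_0\in(0,1-1/\sqrt2]$, because Proposition 1 reuses it. Define
$$p(y_0)=p_0,\qquad d=2\eta p_0,\qquad y_1=y_0+d,\qquad p_1=p(y_1).$$
Since $y_0<-0.88$ and $d<0.59$, we have $y_1<0$. For a parameter $\gamma>0$, the rewards are:

| $(\xi_{t-1},\xi_t)$ | action 1 | action 2 |
|---|---|---|
| $(0,1)$ | $p_0/(1-p_0)-\gamma$ | $-1+\gamma$ |
| $(1,0)$ | $-p_0/(1-p_1)-\gamma$ | $p_0/p_1+\gamma$ |
| $(0,0)$ or $(1,1)$ | $-\gamma$ | $\gamma$ |

**The gap.** Each of the two flips has stationary probability $\rho/2$, and $1/(p(x)(1-p(x)))=2+2\cosh x$. Hence $r(1)-r(2)=g-2\gamma$, where
$$g=\frac{\rho p_0}2\left(\frac1{p_0(1-p_0)}-\frac1{p_1(1-p_1)}\right)=\rho p_0(\cosh y_0-\cosh y_1).$$
We have $2|\sinh y_0|=\varphi(p_0)/p_0^2$, and $2\cosh y\le1/p_0$ on $[y_0,y_1]$. Taylor's theorem gives

$$\rho\big(\eta\varphi(p_0)-\eta^2p_0^2\big)\le g\le\rho\eta\varphi(p_0).\tag{4}$$

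Whenever $g>\Delta$, the choice $\gamma=(g-\Delta)/2$ makes the gap equal to $\Delta$. For the theorem, take $p_0=1-1/\sqrt2$. Then $\varphi(p_0)=\kappa$ and $p_0^2<1/10$, so $g>\Delta$.

**The range.** We have
$$2\gamma\le\eta\varphi(p_0)\le\eta p_0(1-p_0)\le(1-p_0)(1-e^{-d})=1-p_0/p_1,$$
so the rewards of action 2 lie in $[-1,1]$. Those of action 1 have absolute value at most $2p_0+\gamma<1$.

**(a)** Both maps in (2) have derivative at least $1-\eta/2>0$. For $\gamma=0$, substitution shows that both send $y_{\xi_{t-1}}$ to $y_{\xi_t}$. The shift by $\gamma$ lowers these images by at least $2\eta p_0\gamma$. Therefore, for either action,

$$x_t\le y_{\xi_{t-1}}\quad\Longrightarrow\quad x_{t+1}\le y_{\xi_t}-2\eta p_0\gamma.\tag{5}$$

If $x_1\le y_0$, induction gives $x_t\le y_1<0$ for all $t$.

**(b)** Suppose the excess $x_t-y_{\xi_{t-1}}$ is positive. In state $(0,1)$, action 1 raises $x_t$ by at most $d$, so the excess does not grow. In state $(1,0)$, action 2 lowers $x_t$ by at least $d+2\eta p_0\gamma$, so the excess falls by at least $2\eta p_0\gamma$. A finite alternating run of these two moves makes the excess nonpositive. Such a run has positive probability, and (5) applies from then on. ∎

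### Proof of Proposition 1

Since $\varphi(1/4)=1/6$, we can choose $p_0<1/4$ with $\varphi(p_0)>1/c$. Use the construction above with $\rho=1$ and $\eta=c\Delta$. By (4), $g>\Delta$ for small $\Delta$.

Let each action $a\ge3$ pay $-a/K$ in state $(0,1)$ and $-1$ in state $(1,0)$. These actions have means below $-1/2$, spaced $1/(2K)$ apart, while $r(1),r(2)=O(\eta)$. The minimum gap is therefore $\Delta$ when $\Delta$ is small.

Put $x_t=\theta_t(1)-\theta_t(2)$, $\zeta_t=\sum_{a\ge3}\pi_t(a)$ and $\zeta^*=2p_0\gamma=O(\eta)$. We claim that $\zeta_t\le\zeta^*$ and $x_t\le y_{\xi_{t-1}}$ imply $x_{t+1}\le y_{\xi_t}$.

- If action 1 or 2 is sampled, the update of $x_t$ differs from (2) by at most $\eta\zeta_t$. The slack in (5) absorbs this.
- If another action is sampled, $x_t$ changes by $\eta R_t(1-\zeta_t)(1-2p(x_t))\le0$. In state $(1,0)$ the decrease is at least $\eta(1-\zeta^*)(1-2p_1)$. This exceeds $d$ for small $\eta$, because $1-2p_0>2p_0$.

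It remains to keep $\zeta_t\le\zeta^*$. We use the corrected logits $\tilde\theta_t$ of Lemma 2 in Appendix B. For the alternating chain, the vectors $h_s$ there can be taken as $(r_s-r)/2$. While $\zeta_t\le\zeta^*$, the conditional drift of $\tilde\theta_t(a)$ for $a\ge3$ is thus
$$\eta\pi_t(a)\big(r(a)+O(\eta)\big)\le-\eta\pi_t(a)/4.$$
By Lemma 5, there is a constant $u$, independent of $\theta_1$, with the following property. With probability at least $1/2$, no logit $\theta_t(a)$ with $a\ge3$ exceeds its initial value by more than $u$, up to and including the first time that $\zeta_t>\zeta^*$.

Start from $\theta_1=(y_0,0,-M,\dots,-M)$. On this event and over these times, conservation gives $\theta_t(1)+\theta_t(2)\ge y_0-Ku$, and hence
$$\zeta_t\le K\exp\{-M+u-(y_0-Ku)/2\}.$$
For large $M$ the right side is below $\zeta^*$. So $\zeta_t$ never exceeds $\zeta^*$, and $x_t<0$ for all $t$. ∎

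## B Asymptotic Convergence

### Proof of Lemma 1

Let $u_s=\max\operatorname{supp}P_{s,b}$ and $v_s=\min\operatorname{supp}P_{s,w}$, so that $u_s-v_s\ge r_s(b)-r_s(w)$. By the ergodic theorem, from any initial state there is a path allowed by $Q$ with limiting state frequencies $\nu$. Fix one. With $x_t=\theta_t(b)-\theta_t(w)$, the following trajectory is admissible:
$$x_{t+1}=x_t+2\eta m_t,\qquad m_t=\max\{(1-p(x_t))u_{s_t},\,-p(x_t)v_{s_t}\}.$$
It suffices to show that $x_t\to\infty$.

**(b)** Without a reversing state, $m_t\ge0$ for all $t$. A maximum dominates a convex combination, so also
$$m_t\ge p(x_t)(1-p(x_t))(u_{s_t}-v_{s_t}).$$
Some state has $u_s>v_s$, and it is visited infinitely often. The nondecreasing sequence $x_t$ therefore cannot be bounded.

**(a)** Gaps are at most $2$, so the hypothesis forces $\eta<2$. Let $\Psi(x)=2x+2\sinh x$. We show that, for all $x\in\mathbb R$ and $u,v\in[-1,1]$, with $p=p(x)$ and $m=\max\{(1-p)u,-pv\}$,

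$$\Psi(x+2\eta m)-\Psi(x)\ge2\eta\big(u-v-\kappa\eta-\eta^2/2\big).\tag{6}$$

Summing (6) along the trajectory then gives $\Psi(x_t)\to\infty$.

Let $\ell=\min(p,1-p)$. Then $m\ge-\ell$, and
$$\Psi'(x)=\frac1{\ell(1-\ell)},\qquad|\Psi''(x)|=\frac{\varphi(\ell)}{\ell^2},\qquad|\Psi^{(j)}(x)|\le2\cosh x\le\frac1\ell\quad(j\ge3).$$
For $|n|\le\ell$, the Taylor series of $\Psi$, together with (3) and $2\ell\le1$, gives

$$\big|\Psi(x+2\eta n)-\Psi(x)-2\eta n\Psi'(x)\big|\le2\kappa\eta^2+2\eta\sum_{j\ge3}\frac{\eta^{j-1}}{j!}\le2\eta\Big(\kappa\eta+\frac{\eta^2}2\Big).\tag{7}$$

The last step uses $\sum_{j\ge3}2^{j-3}/j!=(e^2-5)/8<1/2$.

By the definition of $m$, we have $u\le m/(1-p)$ and $-v\le m/p$. If $m\le\ell$, then $u-v\le m\Psi'(x)$, and (7) with $n=m$ proves (6).

If $m>\ell$, bound the term with denominator $\ell$ by $1$ instead. This gives
$$u-v\le1+\frac m{1-\ell}\le\ell\Psi'(x)+2(m-\ell).$$
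Since $\Psi'\ge4$ everywhere, $\Psi(x+2\eta m)\ge\Psi(x+2\eta\ell)+8\eta(m-\ell)$. Now (7) with $n=\ell$ proves (6). ∎

### Behavior near a vertex

We correct the logits with the Poisson equation, a standard device for Markov noise [12]. Since the chain is finite and irreducible, there are vectors $h_s\in\mathbb R^K$ with
$$h_s-\sum_{s'}Q(s,s')h_{s'}=r_s-r.$$
Let $H=\max_s\|h_s\|_\infty$ and $\pi_\theta=\mathrm{softmax}(\theta)$. Define
$$G_a(\theta,v)=\pi_\theta(a)\big(v(a)-\pi_\theta^\top v\big),\qquad\tilde\theta_t(a)=\theta_t(a)+\eta\,G_a(\theta_t,h_{s_t}).$$
Then $\tilde\theta_t-\theta_t$ is bounded, and the sum of the coordinates of $\tilde\theta_t$ is conserved. Constants below may depend on the bandit and on $\eta$, but not on the initialization.

**Lemma 2 (Corrected progress).** The increments $X_t(a)=\tilde\theta_{t+1}(a)-\tilde\theta_t(a)$ satisfy $|X_t(a)|\le C$ and $\mathbb E_t|X_t(a)|\le C\pi_t(a)$. Moreover, for every action $w$,
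$$\big|\mathbb E_tX_t(a)-\eta\,G_a(\theta_t,r)\big|\le12H\eta^2e^{2\eta}\,\pi_t(a)\,(1-\pi_t(w)).$$

*Proof.* The first two bounds follow from $\|\theta_{t+1}-\theta_t\|_\infty\le\eta$, from $\mathbb E_t|\theta_{t+1}(a)-\theta_t(a)|\le2\eta\pi_t(a)$, and from $|G_a(\theta,h_s)|\le2H\pi_\theta(a)$.

The conditional mean of $\theta_{t+1}(a)-\theta_t(a)$ is $\eta G_a(\theta_t,r_{s_t})$. Also $\mathbb E_th_{s_{t+1}}=h_{s_t}-r_{s_t}+r$, and $G_a$ is linear in $v$. Therefore
$$\mathbb E_tX_t(a)-\eta G_a(\theta_t,r)=\eta\,\mathbb E_t\big[G_a(\theta_{t+1},h_{s_{t+1}})-G_a(\theta_t,h_{s_{t+1}})\big].$$
Differentiation gives $\|\nabla_\theta G_a(\theta,h_s)\|_1\le6H\pi_\theta(a)$. On the segment from $\theta_t$ to $\theta_{t+1}$, this is at most $6He^{2\eta}\pi_t(a)$. Finally,
$$\mathbb E_t\|\theta_{t+1}-\theta_t\|_\infty\le\eta\,\mathbb E_t[1-\pi_t(a_t)]\le2\eta(1-\pi_t(w)).\qquad∎$$

Fix an action $w$, and write
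$$\pi_t^+=\sum_{a<w}\pi_t(a),\qquad\pi_t^-=\sum_{a>w}\pi_t(a),\qquad q_t=\pi_t^++\pi_t^-.$$
We have $|\pi_t^\top r-r(w)|\le2q_t$. By Lemma 2 and Assumption 1, there are $\varepsilon\in(0,1/2]$ and $0<c\le C$ such that, whenever $q_t\le\varepsilon$,

$$\mathbb E_tX_t(a)\ge c\,\pi_t(a)\quad(a<w),\qquad\mathbb E_tX_t(a)\le-c\,\pi_t(a)\quad(a>w).\tag{8}$$

Let $\Lambda_t(a)=\sum_{j<t}\pi_j(a)$. The martingale part of $\tilde\theta_t(a)$ has predictable variation at most $C^2\Lambda_t(a)$. By Lemma 6(a), almost surely on the event that $q_t\le\varepsilon$ for all large $t$,

$$\tfrac c2\Lambda_t(a)-O(1)\le\pm\theta_t(a)\le2C\Lambda_t(a)+O(1).\tag{9}$$

The sign is $+$ for $a<w$ and $-$ for $a>w$. The $O(1)$ terms are random but bounded in $t$.

Set $\alpha=c/(2C)$, and define the stopping times
$$\tau=\inf\{t:q_t>\varepsilon\},\qquad\sigma=\inf\{t:\pi_t^+\ge\alpha\pi_t^-\}.$$

**Lemma 3 (Near a vertex).** There is $L\ge1$ such that the following hold for every initial state and every initial policy of full support with $q_1\le\varepsilon$.

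(a) If $w>1$, then $\tau<\infty$ almost surely.

(b) If $q_1\le\varepsilon/L$, then with probability at least $1/2$, we have $q_t\le Lq_1$ for all $t\le\sigma$.

(c) If $w>1$ and $\sigma=1$, then $\pi_\tau^+\ge1/L$ with probability at least $1/2$.

(d) Suppose $b<w$, $\beta\le\alpha/L$, and $\pi_1(a)\le\beta\pi_1(b)$ for all $a\notin\{b,w\}$. Then, with probability at least $1/2$, we have $\pi_\tau(a)\le L\beta$ for all such $a$.

*Proof.* **(a)** Work on $\{\tau=\infty\}$. By (9), the logits with $a<w$ are bounded below and those with $a>w$ are bounded above.

Suppose first that $\Lambda_\infty(a)<\infty$ for all $a<w$. For $a>w$ the ratio $\pi_t(a)/\pi_t(1)$ is bounded, so $\Lambda_\infty(a)<\infty$ as well. By (9) and conservation, all logits are bounded. Then $\inf_t\pi_t(1)>0$, which contradicts $\Lambda_\infty(1)<\infty$.

So some $b<w$ has $\Lambda_t(b)\to\infty$, and thus $\theta_t(b)\to\infty$. For $a>w$ we get $\pi_t(a)/\pi_t(b)\to0$, and hence $\Lambda_t(a)=o(\Lambda_t(b))$. By (9), $\sum_{a\ne w}\theta_t(a)\to\infty$. Conservation gives $\theta_t(w)\to-\infty$, which contradicts $\pi_t(w)\ge1/2$.

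Each remaining part applies Lemma 5 to at most $K$ linear combinations of corrected logits. Since $\tilde\theta_t-\theta_t$ is bounded, a union bound gives a constant $u$ with the following property. With probability at least $1/2$, none of the corresponding uncorrected combinations falls more than $u$ below its initial value, up to the stated stopping time. We work on that event.

**(b)** For $t<\sigma\wedge\tau$, conservation and (8) give
$$\mathbb E_tX_t(w)\ge c\pi_t^--C\pi_t^+\ge cq_t/4,\qquad\mathbb E_t|X_t(w)|\le Cq_t.$$
Apply Lemma 5 to $\tilde\theta_t(w)$ and to $-\tilde\theta_t(a)$ for $a>w$. For $t\le\sigma\wedge\tau$, we obtain
$$\pi_t^-\le e^{2u}\pi_1^-/\pi_1(w)\le2e^{2u}q_1.$$
Before $\sigma$ we have $q_t\le2\pi_t^-$, and one further step multiplies $q_t$ by at most $e^{2\eta}$. So $q_t\le4e^{2u+2\eta}q_1$ for $t\le\sigma\wedge\tau$. For $L\ge4e^{2u+2\eta}$ this is at most $\varepsilon$, so the time $\tau$ is not reached by $\sigma$.

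**(c)** Apply Lemma 5 up to $\tau$, to $\tilde\theta_t(a)$ for $a<w$ and to $-\tilde\theta_t(a)$ for $a>w$. Then $\pi_\tau^-\le e^{2u}\pi_\tau^+/\alpha$. Since $q_\tau>\varepsilon$, we get $\pi_\tau^+\ge\varepsilon/(1+e^{2u}/\alpha)$.

**(d)** Stop at $\tau$, or earlier if $\pi_t(a)>\alpha\pi_t(b)$ for some $a\notin\{b,w\}$. Before this time, $\tilde\theta_t(b)-\tilde\theta_t(a)$ has conditional drift at least $c\pi_t(b)/2$ and mean absolute increment at most $2C\pi_t(b)$. By Lemma 5, $\pi_t(a)/\pi_t(b)\le e^u\beta$ up to the stopping time. For $L\ge e^u$ this is at most $\alpha$, so the stopping time is $\tau$.

All the claims remain true when $L$ is increased, so one $L$ serves for all. ∎

### Accessibility of the best vertex

We study the chain $(\pi_t,s_t)$ through its admissible paths, as in [13]. A finite admissible path from $z$ remains admissible from points near $z$. Its endpoint and its action probabilities depend continuously on the initial policy and the rewards. Every neighborhood of an admissible reward has positive probability. These observations give three facts.

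- **(F1)** If $z'\in\mathrm{Acc}(z)$, then $\mathrm{Acc}(z')\subseteq\mathrm{Acc}(z)$.
- **(F2)** The chain started at $z$ stays in $\mathrm{Acc}(z)$ almost surely.
- **(F3)** If an open set $O$ meets $\mathrm{Acc}(z)$, then the probability of hitting $O$ is bounded away from zero over starting points in some neighborhood of $z$.

**Lemma 4.** If every pair is passable, then from every point $z=(\pi,s)$ the vertex of the best action in the support of $\pi$ is accessible.

*Proof.* **First part: some vertex is accessible.** Choose $z'\in\mathrm{Acc}(z)$ whose policy has a support $A$ of minimum size. Passability and (F1) rule out $|A|=2$. Suppose $|A|\ge3$, and restrict attention to the actions in $A$.

All policies in the compact set $\mathrm{Acc}(z')$ have support $A$. So the logits stay in a fixed compact set along all admissible paths from $z'$. Fix an allowed state sequence that visits every state infinitely often.

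Suppose first that all rewards of actions in $A$ are nonnegative. The best action in $A$ then has positive mean. Always choose this action, with its largest reward. Its logit never decreases, and it increases by a fixed amount infinitely often. This contradicts boundedness.

Otherwise, some action $a^\circ\in A$ has an admissible reward $R^\circ<0$ in some state $s^\circ$. We build two admissible paths $\theta_t$ and $\theta'_t$ along the fixed state sequence. They agree until the first visit to $s^\circ$. There, one uses $(a^\circ,R^\circ)$ and the other uses a different action $a'$. Since $|A|\ge3$, the vectors $e_{a^\circ}-\pi_t$ and $e_{a'}-\pi_t$ are linearly independent, so the paths separate.

Write $\delta_t=\theta_t-\theta_t'$, and continue as follows.

- If some action admits a reward $R<0$ in the current state, both paths use it. In state $s^\circ$ they use $(a^\circ,R^\circ)$. Then
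$$\langle\delta_t,\delta_{t+1}-\delta_t\rangle=\eta|R|\,\langle\delta_t,\pi_t-\pi_t'\rangle=\eta|R|\big(\mathrm{KL}(\pi_t\|\pi_t')+\mathrm{KL}(\pi_t'\|\pi_t)\big)\ge0.$$
- Otherwise, the first path uses an action maximizing $\delta_t(a)$ and the second uses one minimizing it. With their rewards $R,R'\ge0$,
$$\langle\delta_t,\delta_{t+1}-\delta_t\rangle=\eta R\big(\max_a\delta_t(a)-\pi_t^\top\delta_t\big)+\eta R'\big(\pi_t'^\top\delta_t-\min_a\delta_t(a)\big)\ge0.$$

Thus $\|\delta_t\|_2$ is positive and nondecreasing. The coordinates of $\delta_t$ sum to zero, so by compactness the symmetrized divergence above is bounded away from zero. Each later visit to $s^\circ$ therefore increases $\|\delta_t\|_2^2$ by a fixed amount. This again contradicts boundedness, so $|A|=1$.

**Second part: the best vertex is accessible.** Restrict the bandit to the support of $\pi$ and relabel, so that $\pi$ has full support. Let $w$ be the smallest index such that $e_w$ is accessible from $z$, and suppose $w>1$.

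Let $\mathcal R$ be the set of points of $\mathrm{Acc}(z)$ with full support. Finite paths preserve the support, so $\mathcal R$ contains points with $q=1-\pi(w)$ arbitrarily small. Run the chain from these points. By Lemma 3(a,b), (F1) and (F2), $\mathcal R$ contains points $z_n=(\pi^{(n)},s^{(n)})$ that satisfy $\pi^+\ge\alpha\pi^-$ and have $q^{(n)}\to0$.

Pass to a subsequence on which $s^{(n)}$ is constant and $\pi^{(n)}(a)/q^{(n)}\to\mu(a)$ for each $a\ne w$. The probability vector $\mu$ gives positive mass to $\{a:a<w\}$. Let $b<w$ be the best action in its support.

Apply a fixed finite admissible sequence of steps to $z_n$, using only actions other than $w$. As $n\to\infty$, a step with action $a$ and reward $R$ changes $\theta(a)$ by $\eta R+o(1)$. It changes every logit outside $\{a,w\}$ by $o(1)$. So, up to normalization, the step multiplies $\mu(a)$ by $e^{\eta R}$.

By the ergodic theorem, repeating an action with positive mean can produce an arbitrarily large total reward. Likewise, repeating an action with negative mean can produce an arbitrarily negative total. There are two cases.

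- If $r(b)>0$, repeat action $b$.
- If $r(b)\le0$, every other action in the support of $\mu$ has negative mean. Repeat each of them in turn.

In either case, for every $\beta>0$, the set $\mathcal R$ contains a point with $q\le\varepsilon$ and $\pi(a)\le\beta\pi(b)$ for all $a\notin\{b,w\}$.

For small $\beta$, Lemma 3(d) now gives a point of $\mathcal R$ with
$$q>\varepsilon,\qquad\pi(w)\ge e^{-2\eta}/2,\qquad\pi(a)\le L\beta\quad(a\notin\{b,w\}).$$
Let $\beta\to0$. The compact set $\mathrm{Acc}(z)$ then contains a point with support exactly $\{b,w\}$. By passability and (F1), $e_b$ is accessible from $z$. This contradicts the choice of $w$. ∎

### Proof of Theorem 3

Fix $b\in[K]$ and a rational $\delta\in(0,1)$. Consider the compact set $B=\{(\pi,s):\pi(b)\ge\delta\}$ and the open set $O=\{(\pi,s):\max_{a\le b}\pi(a)>1-\delta\}$. By Lemma 4, $O$ meets $\mathrm{Acc}(z)$ for every $z\in B$. By (F3) and compactness, the probability of hitting $O$ is bounded away from zero on $B$. By Lemma 6(b), almost surely, infinitely many visits to $B$ imply infinitely many visits to $O$. This holds simultaneously for all $b$ and $\delta$.

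Let $W$ be the smallest index with $\limsup_t\pi_t(W)>0$. All better actions have probabilities tending to zero, so the previous paragraph gives $\limsup_t\pi_t(W)=1$ almost surely.

Fix $w>1$. From any full-support policy with $1-\pi(w)\le\varepsilon/L$, the chain reaches $\{\pi^+\ge1/L\}$ with probability at least $1/4$. This follows from Lemma 3(a,b), and then from Lemma 3(c) applied at time $\sigma$. On $\{W=w\}$, Lemma 6(b) thus gives $\pi_t^+\ge1/L$ infinitely often, which contradicts the definition of $W$. Hence $W=1$ almost surely.

Finally take $w=1$, so that $\sigma=\infty$, and fix $\varepsilon'\in(0,\varepsilon]$. Almost surely, $q_t\le\varepsilon'/L$ infinitely often. At each such time, Lemma 3(b) gives conditional probability at least $1/2$ that $q$ stays at most $\varepsilon'$ forever. By Lemma 6(b), $\limsup_tq_t\le\varepsilon'$ almost surely. Let $\varepsilon'\to0$ along a sequence. ∎

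## C Supporting Results

The next lemma is a one-sided form of the comparison between cumulative progress and noise used in [2, 3].

**Lemma 5.** Let $(Y_t)$ be an adapted process with increments $D_t=Y_{t+1}-Y_t$, and let $T$ be a stopping time. Suppose that $|D_t|\le C'$ and $\mathbb E_tD_t\ge c'\,\mathbb E_t|D_t|$ on $\{t<T\}$, where $c'\in(0,1]$. Then, for all $u>0$,
$$\Pr\big(Y_t\le Y_1-u\text{ for some }t\le T\big)\le e^{-c'u/C'}.$$

*Proof.* Put $\lambda=c'/C'$. Since $e^{-v}\le1-v+v^2$ for $|v|\le1$, on $\{t<T\}$ we have
$$\mathbb E_te^{-\lambda D_t}\le1-(\lambda c'-\lambda^2C')\,\mathbb E_t|D_t|=1.$$
So $\exp\{-\lambda(Y_{t\wedge T}-Y_1)\}$ is a nonnegative supermartingale, and its maximal inequality gives the claim. ∎

**Lemma 6 (Standard martingale facts [14]).**

(a) Let $M_t$ be a martingale with bounded increments and predictable variation $V_t$. Almost surely, $M_t$ converges on $\{V_\infty<\infty\}$, and $M_t/V_t\to0$ on $\{V_\infty=\infty\}$.

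(b) (Lévy's zero–one law.) For every event $\mathcal E$ determined by the trajectory, $\mathbb E_t[\mathbb I_{\mathcal E}]\to\mathbb I_{\mathcal E}$ almost surely. In particular, suppose a Markov chain hits a set $O$ with probability bounded away from zero from all points of a set $B$. Then, almost surely, infinitely many visits to $B$ imply infinitely many visits to $O$.

The last statement follows by taking $\mathcal E$ to be the event that $O$ is visited after time $n$, for each $n$.

## D Rate of Convergence

### Proof of Theorem 4

By Theorem 3, (9) holds almost surely with $w=1$. The largest logit is at least the conserved average of the logits. So, for each $a>1$, there is a finite random $D$ such that
$$\pi_t(a)\le D\,e^{-c\Lambda_t(a)/2}\qquad\text{for all }t.$$
Since $\Lambda_{t+1}(a)-\Lambda_t(a)=\pi_t(a)\le1$, convexity of the exponential gives
$$e^{c\Lambda_{t+1}(a)/2}-e^{c\Lambda_t(a)/2}\le e^{c\Lambda_t(a)/2}\,(e^{c/2}-1)\,\pi_t(a)\le D\,(e^{c/2}-1).$$
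Summing over $t$ gives $\Lambda_{T+1}(a)=O(\log T)$. The theorem follows from
$$\sum_{t=1}^T\big(r(1)-\pi_t^\top r\big)\le2\sum_{a>1}\Lambda_{T+1}(a).\qquad∎$$
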